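# Parallel Subspace Correction Methods Beyond Energy Descent: The Sharp Step Size 1/(N−1) for Exact Local Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of parallel subspace correction methods for convex optimization uses step sizes that make the energy decrease. For $N$ general subspaces, this means $\tau\le 1/N$. We consider differentiable, coercive, convex energies that are weakly smooth along the subspaces. With exact local problems, we prove that the estimates of Park and Xu hold for every $\tau\le 1/(N-1)$ when the energy is evaluated at a fixed combination of two consecutive iterates. The number $N$ may be replaced by the number of colors. The threshold is optimal over this class of problems, even for the mean of a bounded, predetermined sequence of step sizes. Inexact local problems are covered for $\tau<1/(N-1)$ after a shift of their base points. For exact local problems we also improve the convergence exponent: each term of the energy needs to be smooth only along all but one of the subspaces on which it depends.

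## 1 Introduction

A parallel subspace correction method [17, 18] solves one local problem in each of $N$ subspaces and adds the corrections to the current iterate with a step size $\tau$. Damped block Jacobi and additive Schwarz methods are of this form. For symmetric positive definite linear problems with exact local solvers, every $\tau<2/N$ gives convergence.

For convex optimization, convergence rates were established in [15, 16] and later under weaker assumptions in [6, 8]. Park and Xu [11] extended the admissible range of the local stability parameter $\omega$ so that it reduces to $(0,2)$ for linear problems. Their step size remains bounded by the strengthened convexity constant $\tau_0$, which equals $1/N$ in the worst case. Beyond this bound, one iteration can increase the energy error by an arbitrarily large factor.

The purpose of this paper is to determine how large the step size can be and how much smoothness the rates require. Within the framework of [11], we prove the following.

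- With exact local problems and $k\ge2$ colors ($k=N$ is always possible), the estimates of [11, Theorems 2 and 3] hold with the same formulas for all $\tau\le1/(k-1)$. The energy is evaluated at a fixed combination of two consecutive iterates (Theorems 2–4).
- All inexact local problems of [11] give the same convergence exponents for $1/k\le\tau<1/(k-1)$, provided that they are posed at shifted points. For quadratic energies, the same theorem reaches the linear threshold $2\tau_0$ (Theorems 1, 3, and 4).
- With exact local problems, the smoothness assumption can be dropped along one subspace for each term of the energy. This can turn a sublinear estimate of [11] into a linear one, also for $\tau\le\tau_0$ (Theorem 5).
- Every bounded, predetermined sequence of step sizes with mean above $1/(N-1)$ fails on some smooth, strongly convex problem with exact local problems (Theorem 6).

The main tool is a lifted energy that decreases even when the original energy does not.

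Section 2 introduces the lifted energy and proves its descent properties. Section 3 derives the convergence theorems, and Section 4 shows their optimality. Section 5 relates the results to earlier work. Section 6 treats the $s$-Laplacian, and Section 7 contains closing remarks.

## 2 Parallel subspace correction methods

Let $V$ be a real reflexive Banach space, and let $F\colon V\to\mathbb R$ be convex, coercive, and Gâteaux differentiable. We fix a solution $u^*$ of

$$\min_{u\in V}F(u). \tag{1}$$

Let $V=\sum_{j=1}^NV_j$, where $N\ge2$ and the subspaces $V_j$ are closed. For $\mathbf w=(w_j)\in\prod_jV_j$, we write $\Sigma\mathbf w=\sum_jw_j$. By the open mapping theorem, there is $C_0$ such that every $z\in V$ has a decomposition

$$z=\Sigma\mathbf z,\qquad \sum_{j=1}^N\|z_j\|\le C_0\|z\|. \tag{2}$$

For $\sigma>0$, define the *lifted energy*

$$\mathcal F_\sigma(v,\mathbf w)=F(v)+\sigma\sum_{j=1}^N\bigl(F(v+w_j)-F(v)\bigr).$$

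The strengthened convexity condition of [8, 11] is

$$F(v+\tau\Sigma\mathbf w)\le\mathcal F_\tau(v,\mathbf w)\quad\text{for all }v,\mathbf w. \tag{3}$$

It holds exactly for $\tau\in(0,\tau_0]$, where $\tau_0\in[1/N,1]$.

The local problem at $v\in V$ is to minimize a functional $F_j(\cdot;v)$ over $V_j$. It is called *exact* if $F_j(w_j;v)=F(v+w_j)$. We use the notation

$$\begin{aligned}d_F(w;v)&=F(v+w)-F(v)-\langle F'(v),w\rangle,\\ d_j(w_j;v)&=F_j(w_j;v)-F(v)-\langle F'(v),w_j\rangle,\end{aligned}$$

and take the following assumption from [11].

**Assumption 1 (Local problems).** For all $j\in[N]=\{1,\dots,N\}$ and $v\in V$, the following hold.

(a) The functional $F_j(\cdot;v)$ is convex, coercive, and Gâteaux differentiable.

(b) We have $F_j(0;v)=F(v)$ and $F_j'(0;v)=F'(v)|_{V_j}$.

(c) With constants $\rho\ge1$ and $\omega\in(0,1]\cup(1,\rho)$ independent of $j$ and $v$,

$$d_F(w_j;v)\le\omega d_j(w_j;v),\qquad \langle d_j'(w_j;v),w_j\rangle\ge\rho\, d_j(w_j;v),\qquad w_j\in V_j.$$

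(d) For a fixed $q>1$, the quotient $d_j(w_j;v)/\|w_j\|^q$ is bounded when $v$ and $w_j\neq0$ range over bounded sets.

Exact local problems satisfy (a–c) with $\omega=1$. As in [11], we set $\theta=1$ if $\omega\le1$, and $\theta=(\rho-\omega)/(\rho-1)$ otherwise. The next lemma is the local estimate behind [11, Theorem 1].

**Lemma 1 (Local decrease).** *Under Assumption 1(a–c), every minimizer $\hat w_j$ of $F_j(\cdot;v)$ satisfies*

$$F(v+\hat w_j)\le(1-\theta)F(v)+\theta F_j(z_j;v),\qquad z_j\in V_j.$$

*Proof.* Put $a=-\langle F'(v),\hat w_j\rangle$ and $b=d_j(\hat w_j;v)\ge0$. Optimality gives $a=\langle d_j'(\hat w_j;v),\hat w_j\rangle\ge\rho b$. Hence

$$F(v)-F(v+\hat w_j)\ge a-\omega b\ge\theta(a-b).$$

The last inequality is clear for $\omega\le1$. For $\omega>1$, the difference of its two sides is $(1-\theta)(a-\rho b)\ge0$. Finally, $a-b=F(v)-F_j(\hat w_j;v)\ge F(v)-F_j(z_j;v)$. □

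A descent property of $F$ cannot be expected for $\tau>\tau_0$.

*Example 1.* Let $V=V_1=\dots=V_N=\mathbb R$, with $F(v)=v^2/2$ for $v\ge0$ and $F(v)=Kv^2/2$ for $v<0$. Then $\tau_0=1/N$. With exact local problems, one iteration maps $u$ to $(1-N\tau)u$. If $u>0$ and $\tau>1/N$, the energy is multiplied by $K(N\tau-1)^2$, where $K>0$ is arbitrary.

We therefore work with $\mathcal F_\sigma$ and use two of its properties.

**Assumption 2 (Lifted energy).** For some $\sigma,\gamma\in(0,1]$, the functional $\mathcal F_\sigma$ is jointly convex in $(v,\mathbf w)$ and satisfies the reflection inequality

$$\mathcal F_\sigma\bigl(v+(1+\gamma)\sigma\Sigma\mathbf w,\,-\gamma\mathbf w\bigr)\le\mathcal F_\sigma(v,\mathbf w)\quad\text{for all }v,\mathbf w. \tag{4}$$

To verify this assumption, we call a functional $f$ *$k$-colorable* if $[N]$ is a disjoint union of possibly empty sets $I_1,\dots,I_k$ such that

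$$f\Bigl(v+\sum_{j\in I_c}w_j\Bigr)-f(v)=\sum_{j\in I_c}\bigl(f(v+w_j)-f(v)\bigr)\quad\text{for all }v,\ \mathbf w,\ c\in[k]. \tag{5}$$

Every functional is $N$-colorable. A functional that is invariant under translations along all but $k$ of the subspaces is $k$-colorable, as one sees by giving those $k$ subspaces different colors.

**Lemma 2 (Reflection).**

*(a) Let $k\ge2$. If $F$ is a finite sum of convex $k$-colorable functionals, possibly with different colorings, then Assumption 2 holds with $\sigma=1/k$ and $\gamma=1/(k-1)$. In particular, it always holds with $\sigma=1/N$ and $\gamma=1/(N-1)$.*

*(b) Assumption 2 implies (3) with $\tau=\sigma$.*

*Proof.* (a) Convexity and (4) are preserved under sums, so we may assume that $F$ is $k$-colorable. Put $x_c=v+\sum_{j\in I_c}w_j$. By (5),

$$\mathcal F_{1/k}(v,\mathbf w)=\frac1k\sum_{c=1}^kF(x_c), \tag{6}$$

which is jointly convex. Since $(1+\gamma)\sigma=\gamma=1/(k-1)$, the substitution in (4) replaces $x_c$ by $\frac1{k-1}\sum_{b\ne c}x_b$. Applying Jensen's inequality and averaging over $c$ gives (4).

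(b) Put $\bar v=v+\sigma\Sigma\mathbf w$. The derivative of $\mathcal F_\sigma$ at $(\bar v,\mathbf 0)$ in the direction $(v-\bar v,\mathbf w)$ is $\langle F'(\bar v),v-\bar v+\sigma\Sigma\mathbf w\rangle=0$. Convexity gives $\mathcal F_\sigma(v,\mathbf w)\ge\mathcal F_\sigma(\bar v,\mathbf 0)=F(\bar v)$. □

*Example 2.* Let $V$ be a Hilbert space and $F(v)=\frac12\|v\|_A^2-\langle f,v\rangle$, with $A$ bounded, symmetric, and positive definite. Then

$$\mathcal F_\sigma(v,\mathbf w)=F(v+\sigma\Sigma\mathbf w)+\frac\sigma2\Bigl(\sum_j\|w_j\|_A^2-\sigma\|\Sigma\mathbf w\|_A^2\Bigr).$$

For $\sigma=\tau_0$, the last quadratic form is nonnegative by (3), and hence convex. The substitution in (4) leaves $v+\sigma\Sigma\mathbf w$ unchanged. Thus Assumption 2 holds with $\sigma=\tau_0$ and $\gamma=1$.

We study the following method.

> **Algorithm 1** Parallel subspace correction method
>
> Given $\sigma,\tau>0$ and $u^{(0)}\in V$, set $\lambda=\tau/\sigma-1$ and $\mathbf w^{(0)}=\mathbf 0$. For $n=0,1,2,\dots$:
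>
> 1. For $j\in[N]$ in parallel, compute
> $$y_j^{(n)}=u^{(n)}-\lambda w_j^{(n)},\qquad \hat w_j\in\operatorname*{arg\,min}_{w_j\in V_j}F_j(w_j;y_j^{(n)}),\qquad w_j^{(n+1)}=\hat w_j-\lambda w_j^{(n)}.$$
> 2. Set $u^{(n+1)}=u^{(n)}+\tau\Sigma\mathbf w^{(n+1)}$.

With exact local problems the shift has no effect, because $w_j^{(n+1)}$ minimizes $F(u^{(n)}+\cdot)$ over $V_j$ for any $\lambda$. In that case Algorithm 1 is the standard method of [11] for every $\tau$. With inexact local problems, the two methods coincide at $\tau=\sigma$.

For larger steps, the unshifted inexact method can fail. In Example 1, take $K=1$ and $d_j(w_j;v)=w_j^2/(2\omega)$. The unshifted iteration is $u\mapsto(1-N\tau\omega)u$, which diverges for $2/(N\tau)<\omega<2$.

We measure progress by

$$E_n=\mathcal F_\sigma(u^{(n)},\mathbf w^{(n+1)}),\qquad \bar u^{(n)}=u^{(n)}+\sigma\Sigma\mathbf w^{(n+1)}=\Bigl(1-\frac\sigma\tau\Bigr)u^{(n)}+\frac\sigma\tau u^{(n+1)}.$$

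Under Assumptions 1(a–c) and 2, Lemmas 1 and 2 give

$$F(\bar u^{(n)})\le E_n,\qquad E_0\le F(u^{(0)}). \tag{7}$$

We also set $K_0=\{v:F(v)\le F(u^{(0)})\}$, $R_0=\sup_{v\in K_0}\|v-u^*\|$, and

$$\delta_j(v)=F(v)-\min_{w_j\in V_j}F(v+w_j),\qquad \delta(v)=\sum_{j=1}^N\delta_j(v).$$

Finally, let $e_j=0$ if the $j$th local problem is exact, and $e_j=d_j$ otherwise.

**Theorem 1.** *Suppose that Assumptions 1(a–c) and 2 hold and that $\sigma\le\tau<(1+\gamma)\sigma$. Put*

$$\eta=\frac{\theta}{\gamma}\bigl((1+\gamma)\sigma-\tau\bigr). \tag{8}$$

*Then, for all $n\ge0$ and $\mathbf z\in\prod_jV_j$,*

$$E_{n+1}\le(1-\eta)E_n+\eta\Bigl[F(\bar u^{(n)})+\langle F'(\bar u^{(n)}),\Sigma\mathbf z\rangle+\sum_{j=1}^N\bigl(d_F(z_j;\bar u^{(n)})+e_j(z_j;y_j^{(n+1)})\bigr)\Bigr]. \tag{9}$$

*In particular, $E_{n+1}\le E_n$ and $\bar u^{(n)}\in K_0$.*

*Proof.* Write $u=u^{(n)}$, $u^+=u^{(n+1)}$, $\bar u=\bar u^{(n)}$, $\mathbf w=\mathbf w^{(n+1)}$, and $y_j=y_j^{(n+1)}$. Put $\kappa=1-\lambda/\gamma\in(0,1]$, so that $\eta=\theta\kappa\sigma$. We have

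$$(u^+,-\lambda\mathbf w+\kappa\mathbf z)=(1-\kappa)\bigl(u+(1+\gamma)\sigma\Sigma\mathbf w,-\gamma\mathbf w\bigr)+\kappa(\bar u,\mathbf z).$$

Assumption 2 therefore yields

$$\mathcal F_\sigma(u^+,-\lambda\mathbf w+\kappa\mathbf z)\le(1-\kappa)E_n+\kappa\mathcal F_\sigma(\bar u,\mathbf z). \tag{10}$$

Taking $\mathbf z=\mathbf 0$ and using (7), we get $\mathcal F_\sigma(u^+,-\lambda\mathbf w)\le E_n$.

Next,

$$F_j(\kappa z_j;y_j)\le F(y_j+\kappa z_j)+\kappa e_j(z_j;y_j).$$

This is an equality for exact local problems, and otherwise follows from the convexity of $F$ and $d_j$. Apply Lemma 1 at $y_j$ with the test vector $\kappa z_j$, multiply by $\sigma$, sum over $j$, and add $(1-\sigma N)F(u^+)$. Together with (10), this gives

$$\begin{aligned}E_{n+1}&\le(1-\theta)\mathcal F_\sigma(u^+,-\lambda\mathbf w)+\theta\mathcal F_\sigma(u^+,-\lambda\mathbf w+\kappa\mathbf z)+\eta\sum_je_j(z_j;y_j)\\&\le E_n-\theta\kappa\bigl(E_n-F(\bar u)\bigr)+\eta\sum_j\bigl(F(\bar u+z_j)-F(\bar u)+e_j(z_j;y_j)\bigr).\end{aligned}$$

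Since $\theta\kappa\ge\eta$ and $E_n\ge F(\bar u)$, we obtain (9). The remaining claims follow from (7) and (9) with $\mathbf z=\mathbf 0$. □

In the situation of Lemma 2(a), the upper limit $(1+\gamma)\sigma$ equals $1/(k-1)$, and the constant (8) vanishes at this limit. For exact local problems and a single coloring, the next theorem removes this loss and includes the endpoint.

**Theorem 2.** *Suppose that the local problems are exact and that $F$ is $k$-colorable with $k\ge2$. Let $\sigma=1/k$ and $0<\tau\le1/(k-1)$. Then the points $x_c^{(n)}=u^{(n)}+\sum_{j\in I_c}w_j^{(n+1)}$ belong to $K_0$, and*

$$E_n=\frac1k\sum_{c=1}^kF(x_c^{(n)}),\qquad E_{n+1}\le E_n-\frac\tau k\sum_{c=1}^k\delta(x_c^{(n)}),\qquad n\ge0. \tag{11}$$

*Proof.* The identity is (6). Put $U_c=\sum_{j\in I_c}V_j$ and $\Phi_c(v)=\inf_{y\in U_c}F(v+y)$. The functional $\Phi_c$ is convex and invariant under translations along $U_c$. By (5),

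$$\Phi_c(v)=F(v)-\sum_{j\in I_c}\delta_j(v),\qquad \Phi_c(u^{(n)})=F(x_c^{(n)}).$$

In particular, $\delta_j(x_c^{(n)})=0$ for $j\in I_c$.

Modulo $U_c$, the new iterate is a convex combination of the points $x_b^{(n)}$:

$$u^{(n+1)}\in\bigl(1-(k-1)\tau\bigr)x_c^{(n)}+\tau\sum_{b\ne c}x_b^{(n)}+U_c.$$

Applying $\Phi_c$, we obtain

$$F(x_c^{(n+1)})\le\bigl(1-(k-1)\tau\bigr)F(x_c^{(n)})+\tau\sum_{b\ne c}\Bigl(F(x_b^{(n)})-\sum_{j\in I_c}\delta_j(x_b^{(n)})\Bigr).$$

Thus $\max_cF(x_c^{(n)})$ is nonincreasing. Since $F(x_c^{(0)})\le F(u^{(0)})$, all these points lie in $K_0$. Averaging the last inequality over $c$ and using $\sum_{j\notin I_b}\delta_j(x_b^{(n)})=\delta(x_b^{(n)})$ proves (11). □

## 3 Convergence theorems

We consider two settings.

- **(S1)** The hypotheses of Theorem 1 hold, and $\eta$ is given by (8).
- **(S2)** The hypotheses of Theorem 2 hold, and $\eta=\tau$.

In both settings we put $\zeta_n=E_n-F(u^*)$. By (7),

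$$0\le F(\bar u^{(n)})-F(u^*)\le\zeta_n,\qquad \zeta_0\le F(u^{(0)})-F(u^*).$$

**Lemma 3 (Stable decomposition).** *Suppose that Assumption 1 and either (S1) or (S2) hold. In (S1), all points $y_j^{(n)}$ lie in a ball $B$ determined by $F$, $N$, $\sigma$, $\tau$, and $u^{(0)}$. In both settings, there is $C_*>0$ such that*

$$\inf_{\Sigma\mathbf z=z}\sum_{j=1}^N\Bigl(d_F(z_j;v)+\sup_{y\in B}e_j(z_j;y)\Bigr)\le\frac{C_*}q\|z\|^q,\qquad v,\,v+z\in K_0, \tag{12}$$

*where the terms $e_j$ are absent in (S2).*

*Proof.* For the decomposition (2), we have

$$F(z)\le\frac1N\sum_jF(Nz_j)\le F(0)+\langle F'(0),z\rangle+\frac\omega N\sum_jd_j(Nz_j;0).$$

Hence $F$ is bounded on bounded sets. Moreover,

$$u^{(n+1)}-u^*=(1+\lambda)(\bar u^{(n)}-u^*)-\lambda(u^{(n)}-u^*). \tag{13}$$

In (S1) we have $0\le\lambda<1$, so induction gives $\|u^{(n)}-u^*\|\le\frac{1+\lambda}{1-\lambda}R_0$. It follows that

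$$\sigma\sum_jF(u^{(n)}+w_j^{(n+1)})=E_n-(1-\sigma N)F(u^{(n)})$$

is bounded above. Since $F$ is bounded below and coercive, the corrections are bounded, and so are the points $y_j^{(n)}$.

To prove (12), use the decomposition (2). Its components are uniformly bounded and satisfy $\sum_j\|z_j\|^q\le C_0^q\|z\|^q$, so Assumption 1(c, d) gives the claim. □

For exact local problems, $C_*$ can be taken to be the constant $C_{K_0}$ of [11, Equation (14)]. If the functionals $d_j$ do not depend on $v$, as in [11, Examples 1 and 2], one can take $C_*=(1+\omega)C_{K_0}$.

**Theorem 3.** *Suppose that Assumption 1 and either (S1) or (S2) hold, and put*

$$T=C_*R_0^q,\qquad \beta=q-1,\qquad C=\Bigl(\frac q\eta\Bigr)^{\beta}T.$$

*Whenever $\zeta_n>T$, we have*

$$\zeta_{n+1}\le\Bigl(1-\eta\Bigl(1-\frac1q\Bigr)\Bigr)\zeta_n. \tag{14}$$

*If $0<\zeta_{n_0}\le T$, then*

$$\zeta_{n_0+n}\le\frac{C}{\bigl(n+(C/\zeta_{n_0})^{1/\beta}\bigr)^\beta},\qquad n\ge0. \tag{15}$$

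Faster rates follow from a growth condition at the minimizer.

**Assumption 3 (Sharpness).** For some $p\ge q$ and $\mu>0$,

$$F(v)-F(u^*)\ge\frac\mu p\|v-u^*\|^p,\qquad v\in K_0.$$

**Theorem 4.** *Suppose that Assumptions 1 and 3 and either (S1) or (S2) hold.*

*(a) If $p=q$, then*

$$\zeta_n\le\Bigl(1-\eta\Bigl(1-\frac1q\Bigr)\min\Bigl\{1,\frac{\mu}{qC_*}\Bigr\}^{\frac1{q-1}}\Bigr)^n\zeta_0,\qquad n\ge0.$$

*(b) If $p>q$, then the conclusions of Theorem 3 hold with*

$$T=\Bigl(\frac p\mu\Bigr)^{\frac q{p-q}}C_*^{\frac p{p-q}},\qquad \beta=\frac{p(q-1)}{p-q},\qquad C=\Bigl(\frac{pq}{(p-q)\eta}\Bigr)^\beta T.$$

*(c) Exclude the case $k=2$, $\tau=1$ of (S2). Then $\|u^{(n)}-u^*\|$ tends to zero geometrically if $p=q$, and is $O(n^{-\beta/p})$ if $p>q$.*

*Proof of Theorems 3 and 4.* Write $\zeta(v)=F(v)-F(u^*)$. For $v\in K_0$, we have $C_*\|v-u^*\|^q\le M\zeta(v)^\alpha$, where

$$(\alpha,M)=(0,\,C_*R_0^q)\ \text{ in Theorem 3},\qquad (\alpha,M)=\bigl(q/p,\,C_*(p/\mu)^{q/p}\bigr)\ \text{ in Theorem 4}.$$

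For $t\in[0,1]$, the function

$$\psi_t(x)=(1-t)x+\frac{t^q}{q}Mx^\alpha$$

is nondecreasing and concave on $[0,\infty)$. We use (12) with $z=t(u^*-v)$, for which $\langle F'(v),z\rangle\le-t\zeta(v)$.

In (S1), take $v=\bar u^{(n)}$. Then (9) gives $\zeta_{n+1}\le(1-\eta)\zeta_n+\eta\psi_t(\zeta(\bar u^{(n)}))$, and $\zeta(\bar u^{(n)})\le\zeta_n$.

In (S2), we have

$$-\delta(v)=\min_{\mathbf z}\Bigl\{\langle F'(v),\Sigma\mathbf z\rangle+\sum_jd_F(z_j;v)\Bigr\},$$

so $\zeta(v)-\delta(v)\le\psi_t(\zeta(v))$ on $K_0$. We apply this at the points $x_c^{(n)}$ in (11) and use Jensen's inequality.

Both settings thus give $\zeta_{n+1}\le(1-\eta)\zeta_n+\eta\psi_t(\zeta_n)$, that is,

$$\zeta_{n+1}\le\zeta_n-\eta\Bigl(t\zeta_n-\frac{t^q}qM\zeta_n^\alpha\Bigr),\qquad t\in[0,1]. \tag{16}$$

We solve this recursion as in [8]. Since $\{\zeta_n\}$ is nonincreasing, it suffices to consider positive terms. The choice $t_n=\min\{1,\zeta_n^{1-\alpha}/M\}^{1/(q-1)}$ gives

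$$\zeta_{n+1}\le\Bigl(1-\eta\Bigl(1-\frac1q\Bigr)t_n\Bigr)\zeta_n.$$

For $\alpha=1$, this proves Theorem 4(a).

For $\alpha<1$, we have $T=M^{1/(1-\alpha)}$ and $\beta=(q-1)/(1-\alpha)$. If $\zeta_n>T$, we obtain (14). Otherwise $t_n=(\zeta_n/T)^{1/\beta}$, and the inequality $(1-x)^{-1/\beta}\ge1+x/\beta$ yields

$$\zeta_{n+1}^{-1/\beta}\ge\zeta_n^{-1/\beta}+\frac{\eta(1-\alpha)}{q}T^{-1/\beta}=\zeta_n^{-1/\beta}+C^{-1/\beta}.$$

Summation proves (15).

In Theorem 4(c), we have $|\lambda|<1$. By (13) and Assumption 3,

$$\|u^{(n+1)}-u^*\|\le|\lambda|\,\|u^{(n)}-u^*\|+2(p\zeta_n/\mu)^{1/p}.$$

Iterating this inequality and inserting (a) or (b) proves (c). □

We now turn to the exponent. Assumption 1(d) makes $q$ the smallest smoothness exponent among the subspaces. For exact local problems, a weaker condition suffices.

**Assumption 4 (Smoothness of the coupling).** The energy is a finite sum $F=\sum_\ell f_\ell$ of convex, Gâteaux differentiable functionals. For each $\ell$, there are a set $J_\ell\subset[N]$ with at most $m$ elements and an index $j_\ell\in J_\ell$ with the following properties.

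(a) The functional $f_\ell$ is invariant under translations along $V_j$ for $j\notin J_\ell$.

(b) For a fixed $q>1$ and every $j\in J_\ell\setminus\{j_\ell\}$, the quotient $d_{f_\ell}(w_j;v)/\|w_j\|^q$ is bounded when $v\in V$ and $w_j\in V_j\setminus\{0\}$ range over bounded sets.

With a single term and $m=N$, this allows $q$ to be the *second* smallest of the smoothness exponents of $F$ along the subspaces. With several terms, Assumption 1(d) may fail for this $q$ in every subspace. By (2), Assumption 4 provides $C_\sharp>0$ such that

$$\inf_{\Sigma\mathbf z=z}\sum_\ell\sum_{j\in J_\ell\setminus\{j_\ell\}}\bigl(d_{f_\ell}(z_j;v)+d_{f_\ell}(-z_j;v)\bigr)\le\frac{C_\sharp}q\|z\|^q,\qquad v,\,v+z\in K_0. \tag{17}$$

**Theorem 5.** *Suppose that the local problems are exact. Theorems 3 and 4 remain valid with Assumption 1(d) replaced by Assumption 4, $C_*$ by $C_\sharp$, and $\eta$ by $\eta/m$. Moreover, for every $0<\tau\le\tau_0$, the resulting estimates for $\zeta_n$ hold with $\eta=\tau$ and $\zeta_n=F(u^{(n)})-F(u^*)$.*

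*Proof.* We first show that

$$m\,\delta(v)\ge F(v)-F(v+z)-\frac{C_\sharp}q\|z\|^q,\qquad v,\,v+z\in K_0. \tag{18}$$

Let $x_j$ minimize $F$ over $v+V_j$. Put $g_{\ell j}=f_\ell'(x_j)$ and $D_{\ell j}=d_{f_\ell}(v-x_j;x_j)\ge0$. The functional $F'(x_j)$ vanishes on $V_j$. Hence, for any decomposition $z=\Sigma\mathbf z$,

$$\sum_\ell D_{\ell j}=\delta_j(v),\qquad \sum_\ell\sum_{j\in J_\ell}\langle g_{\ell j},z_j\rangle=0. \tag{19}$$

The gradient inequality for $f_\ell$ at $x_j$ can be written as

$$\langle g_{\ell j},y\rangle\le D_{\ell j}+f_\ell(v+y)-f_\ell(v),\qquad y\in V. \tag{20}$$

Use (20) with $j=j_\ell$ and $y=z$, sum over $\ell$, and add the second identity in (19). By Assumption 4(a),

$$F(v)-F(v+z)\le\sum_\ell\Bigl(D_{\ell j_\ell}+\sum_{j\in J_\ell\setminus\{j_\ell\}}\langle g_{\ell j}-g_{\ell j_\ell},z_j\rangle\Bigr).$$

The direction $z_{j_\ell}$ has canceled from the $\ell$th term. Two further applications of (20), with $y=\pm z_j$, give

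$$\langle g_{\ell j}-g_{\ell j_\ell},z_j\rangle\le D_{\ell j}+D_{\ell j_\ell}+d_{f_\ell}(z_j;v)+d_{f_\ell}(-z_j;v).$$

Each $D_{\ell j}$ now occurs at most $m$ times, so (17) and (19) imply (18).

Taking $z=t(u^*-v)$ in (18), and defining $M$ with $C_\sharp$ in place of $C_*$, we find

$$\zeta(v)-\delta(v)\le\tilde\psi_t(\zeta(v)),\qquad \tilde\psi_t(x)=x-\frac1m\Bigl(tx-\frac{t^q}qMx^\alpha\Bigr).$$

The function $\tilde\psi_t$ is again nondecreasing and concave. In (S1), the minimum over $\mathbf z$ of the bracket in (9) is $F(\bar u^{(n)})-\delta(\bar u^{(n)})$. In (S2), we use (11). For $\tau\le\tau_0$, inequality (3) gives $F(u^{(n+1)})\le F(u^{(n)})-\tau\delta(u^{(n)})$. None of these three estimates uses Assumption 1(d), and each yields (16) with $\eta/m$ in place of $\eta$. The rest of the preceding proof is unchanged. □

*Example 3.* Let $V=\mathbb R^N$ be decomposed into its coordinate axes. For $1<r<2$, consider

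$$F(x)=\sum_{j=1}^N\Bigl(\frac12x_j^2-b_jx_j\Bigr)+\frac12\sum_{j=1}^N\max\bigl\{0,\,1+|x_j|^r+x_{j+1}\bigr\}^2,\qquad x_{N+1}=x_1.$$

Choose $b$ so that $u^*=(1,0,\dots,0)$. At $u^*$, the energy grows quadratically along $V_1$ and like the $r$th power along $V_2$. Thus [11] requires $p\ge2$ and $q\le r$, and gives at best the rate $O(n^{-2(r-1)/(2-r)})$.

If we exempt the coordinate $x_j$ in the $j$th term of each sum, then Assumption 4 holds with $m=q=2$ and $C_\sharp=2$. Assumption 3 holds with $p=2$ and $\mu=1$, and Lemma 2 gives $\tau_0\ge1/2$. For exact local problems and $\tau=1/2$, Theorem 5 therefore yields

$$F(u^{(n)})-F(u^*)\le(31/32)^n\bigl(F(u^{(0)})-F(u^*)\bigr),$$

uniformly in $N$, $r$, and $b$.

## 4 Optimality

The bound $1/(N-1)$ cannot be increased, even if the step size varies with $n$.

**Theorem 6.** *Let $N\ge2$, and let $\{\tau_n\}$ be a bounded sequence of positive numbers such that*

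$$\limsup_{n\to\infty}\frac1n\sum_{l=0}^{n-1}\tau_l>\frac1{N-1}.$$

*Then there are a strongly convex functional $F$ on $\mathbb R^{2N}$ with Lipschitz gradient, a direct decomposition into $N$ subspaces, and an initial guess with the following property. With exact local problems and step sizes $\tau_n$, both $u^{(n)}$ and $u^{(n)}+\frac1N\Sigma\mathbf w^{(n+1)}$ are unbounded.*

*Proof.* We first find a complex multiplier for which the step sizes are unstable, and then construct a problem that realizes it.

Put $r_l=(N-1)\tau_l$ and $R=\sup_lr_l>1$. The function

$$\Lambda(\xi)=\limsup_{n\to\infty}\frac1n\sum_{l=0}^{n-1}\log|1-r_l\xi|^2$$

is Lipschitz continuous on the disk $\{\xi\in\mathbb C:R|\xi|<1/2\}$. For $\xi=1-e^{\mathrm i\phi}$, we have $2\operatorname{Re}\xi=|\xi|^2$, and hence

$$|1-r\xi|^2=1+r(r-1)|\xi|^2\ge1+(r-1)|\xi|^2.$$

Thus $\log|1-r\xi|^2\ge(r-1)|\xi|^2-O(|\xi|^4)$ as $\phi\to0$, uniformly for $r\in[0,R]$. By the hypothesis, we can fix a small $\phi\ne0$ such that $\xi$ lies in the disk and $\Lambda(\xi)>0$. Then $\Lambda>0$ on a neighborhood $U$ of $\xi$ within the disk.

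Identify $\mathbb R^{2N}$ with $\mathbb C^N$. For $\varepsilon\in(0,1)$, put $a=-\varepsilon e^{-\mathrm i\phi}$. Let $b_j\in\mathbb C^N$ have $j$th entry $a$ and all other entries $1$, and set $V_j=\mathbb Cb_j$. The matrix with columns $b_j$ has the nonzero eigenvalues $a-1$ and $N-1+a$, so these subspaces form a direct decomposition. For an even integer $s\ge2$, define

$$F(v)=\frac12\|v\|_{\ell^s}^2+\frac1{2s}\|v\|_{\ell^2}^2.$$

This functional is strongly convex. It is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz continuous.

Let $\mathbf 1=(1,\dots,1)$, and let $t_s\in\mathbb C$ be the minimizer of $t\mapsto F(\mathbf 1-tb_j)$. By symmetry, $t_s$ does not depend on $j$. Since $F(cv)=|c|^2F(v)$ for $c\in\mathbb C$, the local corrections at $c\mathbf 1$ are $-ct_sb_j$. Their sum is $-(N-1)\xi'c\mathbf 1$, where

$$\xi'=t_s\,\frac{N-1+a}{N-1}.$$

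We claim that $\xi'\in U$ for suitable $\varepsilon$ and $s$. Put

$$h(t)=\|\mathbf 1-tb_j\|_{\ell^\infty}=\max\{|1-t|,|1-at|\}.$$

The identity $1-a=(1-at)-a(1-t)$ gives $h(t)\ge|1-a|/(1+\varepsilon)$. Equality forces $1-at=(1-a)/(1+\varepsilon)$, that is, $t=t_*:=\xi/(1+\varepsilon)$. Substitution shows that equality does hold at $t_*$, so $t_*$ is the unique minimizer of $h$. Moreover,

$$h(t)^2\le2F(\mathbf 1-tb_j)\le\Bigl(N^{2/s}+\frac Ns\Bigr)h(t)^2.$$

It follows that $h(t_s)\to h(t_*)$ as $s\to\infty$. Since $h$ is continuous and coercive, $t_s\to t_*$. Choosing first $\varepsilon$ small and then $s$ large proves the claim.

Starting from $u^{(0)}=\mathbf 1$, we obtain

$$u^{(n)}=\prod_{l=0}^{n-1}(1-r_l\xi')\,\mathbf 1,$$

which is unbounded because $\Lambda(\xi')>0$. The second sequence equals $(1-\frac{N-1}N\xi')u^{(n)}$ and is unbounded because $|\xi'|<1$. □

The next example shows that two subspaces cannot be exempted in one term of Assumption 4.

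*Example 4.* Let $1<q<2\le p$, decompose $\mathbb R^N$ into its coordinate axes, and set

$$F(x)=\frac1q|x_1-x_2|^q+\frac1p|x_1+x_2|^p+\frac12\sum_{j\ge3}x_j^2.$$

The smoothness exponent is $q$ along $V_1$ and $V_2$, and $2$ along the other subspaces. Assumption 3 holds with exponent $p$.

Take exact local problems, $\tau\le1$, and $u^{(0)}=(a_0,a_0,0,\dots,0)$ with $a_0>0$ small. By symmetry, $u^{(n)}=(a_n,a_n,0,\dots,0)$, where

$$a_{n+1}=a_n-\tau t_n,\qquad t_n^{q-1}=(2a_n-t_n)^{p-1},\qquad 0<t_n<2a_n.$$

With $\nu=(p-1)/(q-1)>1$, we have $t_n\le(2a_n)^\nu\le a_n/2$. Hence the increments of $a_n^{1-\nu}$ are bounded, and $a_n\ge c(n+1)^{-1/(\nu-1)}$ for some $c>0$. Both $F(u^{(n)})$ and $F(\bar u^{(n)})$ are therefore bounded below by a positive multiple of $(n+1)^{-p(q-1)/(p-q)}$. This matches the exponent given by Theorem 5.

## 5 Comparison to existing works

The closest work is [11], from which we take Assumption 1, Lemma 1, and the form of the rate estimates. The fixed-step analyses in [6, 8, 11] require $\tau\le\tau_0$, and the discussion of the parallel method in [10, Section 2.4] also relies on energy descent. Backtracking [9] accepts larger steps only after an energy test. In view of Example 1, such arguments cannot cover the full range of Theorem 2.

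When $\tau_0=1/k$ and the local problems are exact, the step size $1/(k-1)$ multiplies the constant $C$ in [11, Theorems 2 and 3(b)] by $(1-1/k)^\beta$. Forming $\bar u^{(n)}$ costs one more round of local solves than forming $u^{(n)}$. The gain in step size is at most a factor of two, and Theorem 6 shows that no larger gain is possible in terms of $k$ alone. For a particular problem, $\tau_0$ may exceed $1/(k-1)$, in which case [11] allows a larger step than Theorem 2. For inexact local problems, Theorem 1 enlarges the range of step sizes without improving the constant.

For quadratic energies, Theorem 1 and Example 2 recover the classical threshold $2\tau_0\ge2/N$. Theorem 6 shows that the bound $2/N$ does not extend to convex energies when $N\ge3$. It also rules out a general nonlinear counterpart of the long Chebyshev steps used for linear problems [19]. The role of a disk of multipliers in its proof is familiar from the stability theory of explicit time stepping [3].

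Two special cases of the step size bound have precedents. For a direct sum of two subspaces, the undamped Jacobi method consists of two interleaved alternating minimization sequences. A bound by the reciprocal of the number of neighboring blocks appears in Ruszczyński's analysis [13] of a Jacobi method for augmented Lagrangians, where the coupling is quadratic. Formula (6) is a product space formulation in the spirit of Pierra [12], and the use of the minimum of a majorizing model as a merit function resembles the forward–backward envelope [14]. We are not aware of earlier versions of Theorems 1, 2, or 6 for general convex coupling and general $N$.

For two-block alternating minimization, Beck [1] showed that the smoother block determines the rate; see Both [2] for Banach spaces. The composite theory of [8] allows a nonsmooth term that is compatible with the decomposition. Theorem 5 carries Beck's idea over to parallel methods with any number of subspaces, and the exempted subspace may vary from term to term.

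Finally, randomized successive methods [4] avoid the factor $\tau_0$, as does randomly permuted coordinate descent for smooth strongly convex problems [7]. These methods solve their local problems sequentially, whereas Algorithm 1 uses one parallel round per iteration.

## 6 An application

Let $\Omega\subset\mathbb R^2$ be a bounded polygon, and let $S_h(\Omega)$ be the continuous piecewise linear finite element space with zero boundary values on a quasi-uniform mesh. For $s\in(1,\infty)\setminus\{2\}$, we consider the discrete $s$-Laplacian problem [5, 16]

$$\min_{u\in S_h(\Omega)}\Bigl\{F(u):=\frac1s\int_\Omega|\nabla u|^s\,dx-\langle f,u\rangle\Bigr\}.$$

We use the two-level overlapping decomposition of [11, Section 5] with exact local problems. It consists of a coarse space $V_0=S_H(\Omega)$ and local spaces $V_j=S_h(\Omega_j)$. We assume that the subdomains split into four families, each consisting of pairwise disjoint sets. Corrections from one family have disjoint supports up to null sets, so (5) holds. With the coarse space as a fifth color, $F$ is $5$-colorable.

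The resulting bound $\tau_0\ge1/5$ is attained in the following situation. Let $s>2$, and let $v$ be a nodal basis function whose support $P$ is contained in the interior of four subdomains. Suppose that some $w_0\in V_0$ is nonconstant on $P$. In each of the four local spaces, choose $w_j$ equal to $w_0$ on $P$, and set the other corrections to zero. The Hessian $F''(v)$ is an integral over $P$, and $Q=\langle F''(v)w_0,w_0\rangle>0$. Replacing $\mathbf w$ by $\varepsilon\mathbf w$ in (3) and comparing the terms of order $\varepsilon^2$ gives $25\tau^2Q\le5\tau Q$. Hence $\tau_0=1/5$.

By [11, Section 5], Assumptions 1 and 3 hold with $q=\min\{s,2\}$ and $p=\max\{s,2\}$. Theorem 4 in the setting (S2) applies with $\tau=1/4$ for every such $s$, and gives

$$F\Bigl(\frac15u^{(n)}+\frac45u^{(n+1)}\Bigr)-F(u^*)=O(n^{-\beta}),\qquad \|u^{(n)}-u^*\|=O(n^{-\beta/p}),\qquad \beta=\frac{p(q-1)}{p-q}.$$

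The stable decomposition and sharpness constants are those of [11]. The constant $C$ in (15) is therefore $(4/5)^\beta$ times the one obtained there with $\tau=1/5$.

Two other decompositions are covered in the same way. For a one-level method with overlapping strips in two colors, Theorem 2 allows $\tau=1$, so the undamped additive method converges after averaging two consecutive iterates. For the nodal Jacobi method, each element energy depends on at most three subspaces. Lemma 2 and Theorem 1 then allow every $\tau\in[1/3,1/2)$, without a coloring of the mesh.

## 7 Conclusion

For exact local problems, $1/(N-1)$ is the largest step size for which the parallel subspace correction method, with the output $\bar u^{(n)}$, converges on every problem satisfying Assumption 1. The rates of [11] hold up to and including this value. Their exponents extend to shifted inexact local problems below it. For exact local problems, the smoothness exponent needs to account only for the coupling between subspaces, in the sense of Assumption 4.

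Two questions remain open. We do not know whether condition (3) alone permits step sizes above $\tau_0$ for exact local problems when $\tau_0>1/(N-1)$. It would also be useful to determine the optimal region of step sizes when each subspace has its own weight.
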